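\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\msgn}{\mathrm{msgn}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{An Optimal Implicit Newton Method for Locally Kronecker Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton--Muon is derived from the triplet model, in which the Hessian with respect to an $m\times n$ weight matrix is the Kronecker product of a known input second moment and an unknown output curvature. The purpose of the model is to obtain second-order speed at first-order cost. In this paper, we determine how far this is possible. We assume only that the model is accurate at each point up to a factor $\chi$. The output curvature may be singular, unbounded, and vary arbitrarily fast. For layers with $m=O(n)$, we give a method that reaches accuracy $\varepsilon$ with
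\[
\widetilde O\big(\mathrm{poly}(\chi)\,\sqrt m\,\log(1/\varepsilon)\big)
\]
gradient evaluations in total, using a constant number of matrix products per gradient. For a square layer this is the fourth root of the number of parameters. The method learns the shape of the displacement from the optimum, which Newton--Muon replaces by the identity. We also prove that every randomized algorithm needs $\widetilde\Omega(m^{1/2-3/(2\sqrt\chi)})$ rounds to halve the excess loss, even with polynomially many exact Hessians per round. Hence the exponent $1/2$ is optimal, and for $\chi=\log^2m$ no second-order method halves the excess loss faster by more than a polylogarithmic factor in the worst case.
\end{abstract}

\section{Introduction}

Optimizers that treat the weights of a layer as a matrix have become a standard tool for training large language models. The best known is Muon \citep{jordan2024muon}. For the problem
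\[
\min_{W\in\R^{m\times n}} f(W),
\]
it moves along $\msgn(G)=UV^\top$, where $G=USV^\top$ is a compact singular value decomposition of the gradient. \citet{du2026newton} explained this update through the \textit{triplet model}
\begin{equation}\label{eq:triplet}
f(W-Q)-f(W)\approx-\tr(QG^\top)+\tfrac12\tr\big(HQKQ^\top\big),
\end{equation}
where $K=ZZ^\top/N$ is the second moment of the layer inputs and $H$ is an unknown $m\times m$ curvature matrix. They showed that, when the model is exact, the Newton step can be written without $H$:
\[
H^{-1}GK^{-1}=\Sigma_W^{1/2}\,\msgn\big(\Sigma_W^{1/2}GK^{-1}\big),
\qquad \Sigma_W\coloneqq(W-W^\star)(W-W^\star)^\top .
\]
Replacing the displacement second moment $\Sigma_W$ by a multiple of the identity gives their optimizer, Newton--Muon. The wider goal is an \textit{implicit Newton method}, one that needs as few steps as a second-order method although each step costs about as much as a step of Muon.

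\citet{du2026newton} leave two obstacles to this goal open. The first is to estimate $\Sigma_W$ during training. The estimators they tried did not help, which they attribute to a self-reinforcing bias. The second is that \eqref{eq:triplet} is never exact. Curvature differs between samples, tokens are coupled, and $H$ changes as the weights move. Their convergence analysis covers one quadratic with $H=I_m$. It is therefore natural to ask what the triplet model is worth when it holds only approximately and only locally, and how much is lost by never computing a Hessian.

In this paper, we answer both questions in terms of worst-case complexity. Our only structural assumption is that, for every $W$, there is some $H_W\succeq0$ with
\begin{equation}\label{eq:intro-class}
K\otimes H_W\ \preceq\ \nabla^2f(W)\ \preceq\ \chi\,K\otimes H_W .
\end{equation}
Nothing is assumed about the map $W\mapsto H_W$. The loss is convex, but it need not be strongly convex, self-concordant, or have a Lipschitz gradient, and no fixed preconditioner need make it well conditioned. To our knowledge, the best previous high-accuracy guarantee for this class is the generic one for cutting-plane methods, which use $O(mn\log(1/\varepsilon))$ gradients and $O(m^2n^2)$ memory \citep{vaidya1996new}. Without structure, order $mn$ gradients are necessary \citep{nemirovski1983problem}.

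We show that \eqref{eq:intro-class} lowers the complexity from $mn$ to $\sqrt m$. For $m=O(n)$, Theorem~\ref{thm:upper} reaches accuracy $\varepsilon$ with $\widetilde O(\mathrm{poly}(\chi)\sqrt m\log(1/\varepsilon))$ gradients. The method stores a constant number of matrices of size $m\times n$, $m\times m$, or $n\times n$. Theorem~\ref{thm:lower} gives a lower bound with the same exponent as $\chi$ grows. It holds for algorithms that receive exact Hessians at polynomially many points per round, including Newton's method and its regularized and accelerated variants. In this sense, an implicit Newton method exists for the whole class. The result concerns complexity: the polynomial in $\chi$ and $\log m$ has high degree, and we do not propose our parameter values for practical use.

The method keeps a matrix $\Sigma=MM^\top$ and evaluates gradients at perturbed weights $W+M\Xi$, where $\Xi$ is Gaussian. It adjusts $M$ so that $\Sigma$ stays proportional to the inverse of the average curvature seen by these perturbations. We prove that this observable condition controls the unobservable matrix $\Sigma_W$. Two facts make it cheap to maintain. First, under \eqref{eq:intro-class} the averaged curvature is itself a gradient, and so it cannot change quickly. Second, the condition only has to hold in operator norm, where it can be tested with polylogarithmically many gradients.

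\subsection{Structure of the Paper}

Section~\ref{sec:derivation} states the model and derives the method. Section~\ref{sec:convergence} proves the upper bound and draws consequences for estimating $\Sigma_W$ and for nonconvex losses. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:softmax} verifies the model for softmax cross-entropy.

\subsection{Related Work}

\paragraph{Understanding Muon.}
Sharp descriptions of Muon are available for quadratics \citep{gonon2026insights,shulgin2026quadratic,paquette2026phases} and for matrix factorization \citep{ma2026preconditioning}. In particular, \citet{shulgin2026quadratic} show that progress on a quadratic is governed by the conditioning of the displacement. These analyses rely on the specific form of the loss.

\paragraph{Kronecker-factored curvature.}
K-FAC \citep{martens2015optimizing} and Shampoo \citep{gupta2018shampoo} use Kronecker preconditioners, and PSGD \citep{li2018preconditioned} fits one from gradients at randomly perturbed weights. Guarantees for structured preconditioning typically compare with the best \textit{fixed} matrix of a given form \citep{jambulapati2023structured,kunstner2023searching,xie2025structured}. Under \eqref{eq:intro-class}, every fixed matrix can have infinite condition number. For $m=1$, condition \eqref{eq:intro-class} appears in the study of convex functions with quasiconformal gradient \citep{kovalev2005mappings}.

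\paragraph{Smoothing and path following.}
Gaussian smoothing is a standard tool in convex optimization \citep{duchi2012randomized,bubeck2019complexity}. The condition that we maintain is the stationarity condition of Gaussian variational inference \citep{opper2009variational,challis2013gaussian}, whose Kronecker form is used in noisy K-FAC \citep{zhang2018noisy}. Keeping a residual uniformly small by short Euclidean steps along the gradient of a soft maximum is an idea of \citet{lee2014path}. A spectral soft maximum was used for semidefinite programming by \citet{huang2022solving}. These interior-point methods solve linear systems built from explicit problem data. Our use of It\^o's formula on traces of powers follows stochastic localization \citep{eldan2013thin,chen2021almost}.

\paragraph{Lower bounds.}
Hiding random directions from parallel queries goes back to \citet{nemirovski1994parallel}. \citet{bubeck2019complexity} added a wall function and obtained a lower bound of order $\sqrt d$, up to logarithms, for nonsmooth convex functions on $\R^d$. Our construction uses both ideas. Its new feature is that the hard function satisfies \eqref{eq:intro-class} everywhere.

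\section{Derivation of the Method}
\label{sec:derivation}

We write $\langle A,B\rangle=\tr(AB^\top)$. The operator, Frobenius, nuclear, and Schatten-$q$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_q$. For a random matrix, $\|Y\|_{L^s}\coloneqq(\E\|Y\|^s)^{1/s}$. We abbreviate $\nabla^2f[Q,Q]$ to $\nabla^2f[Q]$, and $C$ denotes absolute constants. Throughout, $a\coloneqq\max\{1,m/n\}$, and $\Xi\in\R^{m\times n}$ has independent $N(0,1/n)$ entries. Thus $\E\,\Xi\Xi^\top=I_m$, and by \citet{davidson2001local},
\begin{equation}\label{eq:gauss}
\mathbb P\big(\|\Xi\|>2\sqrt a+t\big)\le e^{-nt^2/2},\qquad t\ge0 .
\end{equation}

\subsection{Local Triplet Model}

\begin{assumption}\label{assump:local}
The loss $f:\R^{m\times n}\to\R$ is twice continuously differentiable. There are a known $K\succ0$ and a known $\chi\ge1$ such that, for every $W$, some $H_W\succeq0$ satisfies
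\[
\tr(H_WQKQ^\top)\le\nabla^2f(W)[Q]\le\chi\,\tr(H_WQKQ^\top)\qquad\text{for all }Q .
\]
\end{assumption}

For example, let $f(W)=\mathcal L(WZ)/N$ for any activation matrix $Z$ of full row rank. The assumption holds if, at each point, the Hessian of $\mathcal L$ lies between $I_N\otimes H$ and $\chi I_N\otimes H$ for some $H$. This allows both token coupling and sample-dependent curvature. A second example, with $K=I_n$ and $\chi=p-1$, is $\sum_j\|W^\top\boldsymbol u_j-\boldsymbol b_j\|^p$ for $p\ge2$. Already for $p=4$, its curvature can vanish in some directions and be arbitrarily large in others. A third is softmax cross-entropy with Gaussian inputs and arbitrary class imbalance, after adding a negligible penalty (Appendix~\ref{app:softmax}). Replacing $K$ by a spectral approximation only multiplies $\chi$ by the approximation factor.

We work in whitened coordinates, that is, with the function $W\mapsto f(WK^{-1/2})$. This costs two matrix products per gradient. From now on $K=I_n$, so that $\Sigma_W$ corresponds to $(W-W^\star)K(W-W^\star)^\top$ in the original coordinates. Let $\cF_\chi$ be the resulting class. It is closed under sums, positive multiples, addition of affine functions, and substitutions $X\mapsto W+MX$.

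For $h\in\cF_\chi$, define the $m\times m$ matrix $H_h(X)$ by
\[
H_h(X)_{ik}\coloneqq\frac1n\sum_{j=1}^n\frac{\partial^2h(X)}{\partial X_{ij}\,\partial X_{kj}} .
\]
It is continuous in $X$ and lies between $H_X$ and $\chi H_X$. Therefore
\begin{equation}\label{eq:sandwich}
\chi^{-1}\tr\big(Q^\top H_h(X)Q\big)\le\nabla^2h(X)[Q]\le\chi\,\tr\big(Q^\top H_h(X)Q\big).
\end{equation}

\subsection{Curvature as a Gradient}

For $h\in\cF_\chi$ and an invertible $B\in\R^{m\times m}$, set
\[
F(X,B)\coloneqq\E\,h(X+B\Xi),\qquad
\bar H(X,B)\coloneqq\E\,H_h(X+B\Xi),\qquad
\widetilde H(X,B)\coloneqq\E\big[\|\Xi\|^2H_h(X+B\Xi)\big].
\]
We give pairs $(Q,A)\in\R^{m\times n}\times\R^{m\times m}$ the norms and inner product of the block-diagonal matrix $\mathrm{diag}(Q,A)$. Left multiplication of a pair by an $m\times m$ matrix acts on both components.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $h\in\cF_\chi$, $n\ge2\chi$, and $\Lambda\coloneqq320\chi a$. Then $h$ and $\nabla h$ grow at most polynomially, $F$ and $\bar H$ are smooth, and, with derivatives of $h$ evaluated at $X+B\Xi$,
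\begin{equation}\label{eq:stein}
\nabla_XF=\E\nabla h,\qquad \nabla_BF=\E[\nabla h\,\Xi^\top]=\bar HB,\qquad \nabla^2F[(Q,A)]=\E\,\nabla^2h[Q+A\Xi].
\end{equation}
Moreover,
\begin{equation}\label{eq:decouple}
B^\top\widetilde HB\preceq\Lambda B^\top\bar HB+\frac{\tr(B^\top\bar HB)}{m}I_m .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
After subtracting an affine function, we have $h\ge0=h(0)$. Let $v(r)$ be the average of $h$ over the sphere $\|X\|_F=r$. It is convex and nondecreasing. The Laplacian of $h$ is $n\,\tr H_h$, and by \eqref{eq:sandwich} its second derivative in any unit direction is at most $\chi\,\tr H_h$. Hence
\[
v''\le\frac\chi n\Big(v''+\frac{mn-1}{r}v'\Big),\qquad\text{so}\qquad rv''\le2\chi m\,v' .
\]
Thus $r^{-2\chi m}v'(r)$ is nonincreasing, and integration gives
\begin{equation}\label{eq:doubling}
v(sr)\le s^{3\chi m}v(r),\qquad s\ge1 .
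\end{equation}
A convex function is at most its average over a ball, so $h$ grows polynomially. By convexity, so does $\nabla h$. The Hessian is bounded by the Laplacian, whose integral over a ball grows polynomially by the divergence theorem. All the Gaussian integrals above therefore converge and may be differentiated. The identity $\E[\nabla h\,\Xi^\top]=\bar HB$ is Gaussian integration by parts.

By substitution, it suffices to prove \eqref{eq:decouple} at $(X,B)=(0,I_m)$. For a unit vector $\boldsymbol u$, let $B_u=I_m+(\sqrt2-1)\boldsymbol u\boldsymbol u^\top$. The law of $B_u\Xi$ has density $2^{-n/2}\exp(n\|\Xi^\top\boldsymbol u\|^2/4)$ with respect to the law of $\Xi$. Since $B_u^2\succeq I_m$,
\begin{align*}
2^{-n/2}\,\E\big[\tr H_h(\Xi)\,e^{n\|\Xi^\top\boldsymbol u\|^2/4}\big]
&=\tr\bar H(0,B_u)\le\E\langle\nabla h(B_u\Xi),B_u\Xi\rangle\\
&\le\E\,h(2B_u\Xi)\le\E\,h(3\Xi)\le3^{3\chi m}\,\E\,h(\Xi)\le3^{3\chi m}\,\tr\bar H(0,I_m).
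\end{align*}
Here we used \eqref{eq:stein}, \eqref{eq:doubling}, the inequalities $h(X)\le\langle\nabla h(X),X\rangle\le h(2X)$, and Jensen's inequality with $4B_u^2\preceq9I_m$. A $1/2$-net of the unit sphere has at most $5^m$ points, and one of them has $\|\Xi^\top\boldsymbol u\|\ge\|\Xi\|/2$. Hence
\[
\E\big[\tr H_h(\Xi)\,e^{n\|\Xi\|^2/16}\big]\le5^m\,2^{n/2}\,3^{3\chi m}\,\tr\bar H .
\]
For $x>\Lambda$ we have $x\le32e^{-n\Lambda/32}e^{nx/16}$, and $n\Lambda/32=10\chi\max\{m,n\}$. So the event $\|\Xi\|^2>\Lambda$ contributes at most $\tr\bar H/m$ to $\tr\widetilde H$. Its complement contributes at most $\Lambda\bar H$ to $\widetilde H$.
\end{proof}

By \eqref{eq:sandwich} and \eqref{eq:stein},
\begin{equation}\label{eq:blocks}
\chi^{-1}\tr(Q^\top\bar HQ)\le\nabla^2F[(Q,0)]\le\chi\,\tr(Q^\top\bar HQ),
\qquad
\nabla^2F[(0,A)]\le\chi\,\tr(A^\top\widetilde HA).
\end{equation}
Thus $\bar H$ controls the Hessian of $F$, while $\bar HB$ is a block of the gradient of $F$. This forces $\bar H$ to change slowly, as the next lemma shows. For the rest of this section and the next, we fix an even integer $q\ge2\log(m+n)$, set
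\begin{equation}\label{eq:L}
L\coloneqq\lceil C_0\,q\chi^3a^2\rceil
\end{equation}
for a sufficiently large absolute constant $C_0$, and assume $n\ge L$.\footnote{If $n<L$, then $mn<L^3$, and a cutting-plane method already has complexity $L^{O(1)}\log(1/\varepsilon)$.} A pair $R$ has rank at most $2m\le e^q$, so $\|R\|\le\|R\|_q\le e\|R\|$.

\begin{lemma}[Stability]\label{lem:stable}
Let $h\in\cF_\chi$ satisfy $\|\bar H(0,I_m)-I_m\|\le1/10$, and let $\Delta=(Q,A)$ satisfy $\|\Delta\|_F\le1/(10L)$. Then the operator $\cH\coloneqq\int_0^1\nabla^2F(sQ,I_m+sA)\,\mathrm ds$ satisfies
\[
\|\cH\Delta\|_F\le\frac L2\|\Delta\|_F,
\qquad
\big\langle\Delta,\ \cH\Delta+(0,A)\big\rangle\ge\frac1L\|\Delta\|_F^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Along the segment, $B=I_m+sA$ has $\|B-I_m\|\le1/10$. Wherever $\bar H\preceq2I_m$, \eqref{eq:decouple} gives $\widetilde H\preceq4\Lambda I_m$. Since $F$ is convex, \eqref{eq:blocks} then gives $\|\nabla^2F\|\le2\chi+4\chi\Lambda\le L/2$. So as long as $\bar H\preceq2I_m$, the matrix $\bar HB=\nabla_BF$ moves by at most $1/20$, and
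\[
\|\bar H-I_m\|\le\|\bar HB-B\|\,\|B^{-1}\|\le0.25/0.9<1/2 .
\]
By continuity, these bounds hold on the whole segment, which proves the first claim. For the second, \eqref{eq:blocks} and convexity give, at every point of the segment,
\[
\frac{\|Q\|_F^2}{2\chi}\le\nabla^2F[(Q,0)]\le2\nabla^2F[\Delta]+8\chi\Lambda\|A\|_F^2 .
\]
Thus $\|\Delta\|_F^2\le4\chi\nabla^2F[\Delta]+(16\chi^2\Lambda+1)\|A\|_F^2\le L\big(\nabla^2F[\Delta]+\|A\|_F^2\big)$. Integrate over $s$.
\end{proof}

\subsection{The Calibrated Method}

Given an initial point $W_0$ and a scale $\sigma>0$, we add weight decay and define
\[
f_\beta(X)\coloneqq\beta f(X)+\frac1{2\sigma^2}\|X-W_0\|_F^2 .
\]
A \textit{state} is a triple $(W,M,\beta)$ with $M$ invertible and $\beta>0$. Its \textit{local function} is $h(X)\coloneqq f_\beta(W+MX)$, which belongs to $\cF_\chi$. With $Y\coloneqq\nabla h(\Xi)=M^\top\nabla f_\beta(W+M\Xi)$, its \textit{residual} is
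\[
R=(g,S)\coloneqq\big(\E\,Y,\ \E[Y\Xi^\top]-I_m\big)=\nabla F(0,I_m)-(0,I_m).
\]
By \eqref{eq:stein}, the matrix $S$ is symmetric and
\begin{equation}\label{eq:S}
I_m+S=\bar H(0,I_m)=M^\top\big(\beta\,\E H_f(W+M\Xi)+\sigma^{-2}I_m\big)M .
\end{equation}
We call the state \textit{calibrated} if $\|R\|_q\le L^{-3}$.

Calibration takes the place of the isotropy assumption of Newton--Muon. Indeed, let $\mathbf G$ be the gradient of $\E f_\beta(W+M\Xi)$ with respect to the augmented matrix $[W,M]$. If $R=0$, then $M^\top\mathbf G=[0,I_m]$ is its own matrix sign. The factorized Newton--Muon direction $M\msgn(M^\top\mathbf G)$ of \citet[Appendix~F]{du2026newton} then equals $MM^\top\mathbf G$, and by \eqref{eq:S} this is the gradient multiplied by the inverse averaged curvature. Unlike a statistic of past updates, $R$ has an unbiased estimator whatever the current $M$ is.

Algorithm~\ref{alg:main} starts from the isotropic proxy $M_0=\sigma I_m$, increases $\beta$ geometrically, and keeps the state calibrated. It uses $\sym(A)=(A+A^\top)/2$ and the spectral maps
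\[
\pow(R)\coloneqq(RR^\top)^{q/2-1}R,\qquad \dir(R)\coloneqq\pow(R)/\|\pow(R)\|_F,\qquad\dir(0)\coloneqq0 .
\]
Here we depart from Muon. The matrix sign would raise every small singular value of the estimation error to one, and its Frobenius norm can be of order $\sqrt m$. The map $\dir$ spends the step allowed by Lemma~\ref{lem:stable} on the directions where calibration is worst.

\begin{algorithm}[htb]
\caption{The calibrated method (in whitened coordinates)}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Initial point $W_0$, scales $\sigma,\Gamma>0$, and $q,L$ as in \eqref{eq:L}.}
$\eta\gets L^{-7}$,\quad $\gamma\gets L^{-9}/\sqrt m$,\quad $J\gets L^{18}$,\quad $M_0\gets\sigma I_m$,\quad $\beta_0\gets L^{-4}/\Gamma$\;
\For{$t=0,1,\dots,T-1$}{
Draw fresh independent copies $\Xi_1,\dots,\Xi_J$ of $\Xi$, and set $Y_j\gets M_t^\top\nabla f_{\beta_t}(W_t+M_t\Xi_j)$\;
$\widehat R\gets\big(\frac1J\sum_jY_j,\ \ \frac1J\sum_j\sym(Y_j\Xi_j^\top)-I_m\big)$\;
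$(Q,A)\gets-\eta\,\dir(\widehat R)$\;
$W_{t+1}\gets W_t+M_tQ$,\qquad $M_{t+1}\gets M_t(I_m+A)$,\qquad $\beta_{t+1}\gets(1+\gamma)\beta_t$\;
}
\end{algorithm}

The sums are accumulated one gradient at a time. The method uses no function values, Hessians, line searches, or linear solves beyond forming $K^{-1/2}$ once.

\section{Convergence Analysis}
\label{sec:convergence}

Our main result bounds the loss, the error in the learned curvature, and the displacement along the whole run.

\begin{theorem}\label{thm:upper}
Let $f\in\cF_\chi$ have a minimizer $W^\star$, let $n\ge L$, and suppose that
\[
\|W_0-W^\star\|_F^2\le m\sigma^2,\qquad \sigma^2\,\E\|\nabla f(W_0+\sigma\Xi)\|_F^2\le\Gamma^2 .
\]
With probability at least $1-Te^{-q}$, every state of Algorithm~\ref{alg:main} up to time $T$ is calibrated, and $\Sigma_t\coloneqq M_tM_t^\top$ satisfies
\begin{gather}
f(W_t)-f(W^\star)\le7m/\beta_t,\label{eq:main-loss}\\
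(1-L^{-3})\,\Sigma_t^{-1}\preceq\beta_t\,\E_\Xi H_f(W_t+M_t\Xi)+\sigma^{-2}I_m\preceq(1+L^{-3})\,\Sigma_t^{-1},\label{eq:main-curv}\\
\big\|\Sigma_t^{-1/2}(W_t-W^\star)\big\|_*\le L^3m .\label{eq:main-disp}
\end{gather}
In particular, for $0<\varepsilon\le\Gamma$, we have $f(W_T)-f(W^\star)\le\varepsilon$ after
\[
T=\big\lceil2L^9\sqrt m\,\log(7mL^4\Gamma/\varepsilon)\big\rceil
\]
iterations, which use $L^{18}T$ gradient evaluations.
\end{theorem}

A value of $q$ of order $\log(\chi mn)+\log\log(3\Gamma/\varepsilon)$ makes the failure probability smaller than $1/100$. The size and conditioning of the curvature enter only through $\log\Gamma$. The proof needs two more lemmas.

\subsection{Gradient Fluctuations}

Even when $h$ is quadratic, $Y-\E Y$ has Frobenius norm of order $\sqrt m$. Estimating $R$ to constant accuracy in that norm by averaging would take order $m$ gradients per iteration. We show that the operator norm of $Y-\E Y$ is at most $L^{3/2}$. This is not immediate, since calibration bounds only the average of the Hessian, and $\nabla h$ need not be Lipschitz.

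We use the following standard inequality. Let $\mathsf M_t$ be a symmetric $d\times d$ matrix martingale with deterministic $\mathsf M_0$ and $\mathrm d\mathsf M_t=\sum_i\mathsf A_{i,t}\,\mathrm d\xi_{i,t}$, where the $\xi_i$ are independent standard Brownian motions. Call $\mathsf V_t=\sum_i\mathsf A_{i,t}^2$ its variance rate. Then, for every even $s\ge\max\{2,\log d\}$,
\begin{equation}\label{eq:ito}
\|\mathsf M_t\|_{L^s}^2\le e^2\Big(\|\mathsf M_0\|^2+s\int_0^t\|\mathsf V_\tau\|_{L^{s/2}}\,\mathrm d\tau\Big).
\end{equation}
To see this, let $\phi(t)=\E\,\tr\,\mathsf M_t^s$. It\^o's formula, the bound $\tr(\mathsf M^k\mathsf A\mathsf M^{s-2-k}\mathsf A)\le\tr(\mathsf M^{s-2}\mathsf A^2)$, and H\"older's inequality give $\phi'\le\frac12s(s-1)\phi^{1-2/s}(\E\,\tr\,\mathsf V_t^{s/2})^{2/s}$, after the usual stopping argument. Integrating and using $d^{1/s}\le e$ proves \eqref{eq:ito}.

\begin{lemma}[Fluctuations]\label{lem:noise}
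At a calibrated state,
\begin{equation}\label{eq:moment}
\big\|\,\|Y\|\,(1+\|\Xi\|)\,\big\|_{L^q}\le L^2,
\end{equation}
and the estimate in Algorithm~\ref{alg:main} satisfies $\|\widehat R-R\|_q\le L^{-6}$ with probability at least $1-e^{-q}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $h$ be the local function, and realize $\Xi$ as $X_1$, where $X_t$ is a matrix Brownian motion whose entries have variance $t/n$. For $t<1$, consider the martingale
\[
H_t\coloneqq\E[H_h(X_1)\mid X_t]=\bar H\big(X_t,\sqrt{1-t}\,I_m\big),\qquad H_0\preceq2I_m .
\]
By Lemma~\ref{lem:smooth}, it is a smooth function of $X_t$ of polynomial growth. Define $\widetilde H_t$ in the same way from $\widetilde H$. Then \eqref{eq:decouple} gives $\tr\widetilde H_t\le2\Lambda\,\tr H_t$.

Differentiating $\nabla_BF=\bar HB$ with respect to $X$ in a direction $Q$ gives
\[
\sqrt{1-t}\,\langle\partial_Q\bar H,A\rangle=\nabla^2F[(Q,0),(0,A)] .
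\]
Apply the Cauchy--Schwarz inequality for the form $\nabla^2F$, use \eqref{eq:blocks}, and maximize over $\|Q\|_F=1$. With $\partial_{ij}=\partial/\partial X_{ij}$, this yields
\begin{equation}\label{eq:third}
\sum_{i,j}\langle\partial_{ij}\bar H,A\rangle^2\le\frac{\chi^2\|H_t\|}{1-t}\,\tr(A^\top\widetilde H_tA).
\end{equation}
We use \eqref{eq:third} twice: once with $A=I_m$, and once with $A=\boldsymbol e_k\boldsymbol u^\top$ for a unit vector $\boldsymbol u$, summing over $k$. It follows that the variance rates of both $\tr H_t$ and $H_t$ have norm at most
\[
\frac{2\chi^2\Lambda}{n(1-t)}\,\|H_t\|\,\tr H_t .
\]
Set $s=2q$, $x(t)=\|\tr H_t\|_{L^s}$, $y(t)=\|H_t\|_{L^s}$, and $\theta=2e^2s\chi^2\Lambda/n$. Since $n\ge L$, we have $\theta\le1/4$. By \eqref{eq:ito},
\[
x(t)^2\le(2em)^2+\theta\int_0^t\frac{x(\tau)y(\tau)}{1-\tau}\,\mathrm d\tau,
\qquad
y(t)^2\le(2e)^2+\theta\int_0^t\frac{x(\tau)y(\tau)}{1-\tau}\,\mathrm d\tau .
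\]
As $y\le x$, the first inequality and Gr\"onwall's lemma give $x(t)\le2em(1-t)^{-1/8}$. The function $y$ is nondecreasing because $\|H_t\|$ is a submartingale. The second inequality therefore gives
\[
y(t)\le2e+16e\,\theta m\,(1-t)^{-1/8}\le Cq\chi^3a^2(1-t)^{-1/8} .
\]

Now consider $Y_t\coloneqq\E[Y\mid X_t]$. We have $\mathrm dY_t=\cH_t(\mathrm dX_t)$, where $\cH_t=\E[\nabla^2h(X_1)\mid X_t]$ is a self-adjoint operator of norm at most $\chi\|H_t\|$. For a unit vector $\boldsymbol u\in\R^m$,
\[
\frac1n\sum_{i,j}\big\|\cH_t(\boldsymbol e_i\boldsymbol e_j^\top)^\top\boldsymbol u\big\|^2=\frac1n\sum_{k=1}^n\big\|\cH_t(\boldsymbol u\boldsymbol e_k^\top)\big\|_F^2\le\chi^2\|H_t\|^2 .
\]
The same computation for a unit vector in $\R^n$ has an extra factor $m/n$. So the symmetric dilation $\big(\begin{smallmatrix}0&Y_t\\Y_t^\top&0\end{smallmatrix}\big)$ has variance rate of norm at most $a\chi^2\|H_t\|^2$. Applying \eqref{eq:ito} to the centered dilation and letting $t\to1$, we obtain
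\[
\|Y-\E Y\|_{L^{2q}}^2\le2e^2qa\chi^2\int_0^1y(t)^2\,\mathrm dt\le Cq^3\chi^8a^5\le L^3 .
\]
Calibration gives $\|\E Y\|\le1$, and \eqref{eq:gauss} gives $\|\Xi\|_{L^{2q}}\le C\sqrt a$. The Cauchy--Schwarz inequality now proves \eqref{eq:moment}.

Finally, independent centered random matrices $V_j$ satisfy
\[
\Big(\E\Big\|\sum_jV_j\Big\|_q^q\Big)^{2/q}\le(q-1)\sum_j\big(\E\|V_j\|_q^q\big)^{2/q}
\]
for $q\ge2$ \citep{ricard2016noncommutative}. With \eqref{eq:moment}, this gives $(\E\|\widehat R-R\|_q^q)^{1/q}\le2eL^2\sqrt{q/J}\le L^{-6}/e$. Markov's inequality completes the proof.
\end{proof}

\subsection{Calibration Controls the Displacement}

The next lemma connects the observable residual with the unknown minimizer.

\begin{lemma}[Displacement]\label{lem:disp}
If $(W,M,\beta)$ is calibrated and $\|W_0-W^\star\|_F^2\le m\sigma^2$, then
\[
\|M^{-1}(W-W^\star)\|_*\le L^3m,
\qquad
\beta\big(f(W)-f(W^\star)\big)+\sigma^{-2}\|W-W^\star\|_F^2\le7m .
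\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:disp}]
Let $D=M^{-1}(W-W^\star)$, $X=W+M\Xi$, and $U=X-W^\star=M(D+\Xi)$. Let $G=\nabla f_\beta(X)$ and $G_\star=\nabla f_\beta(W^\star)=\sigma^{-2}(W^\star-W_0)$. Then $U^\top G=(D+\Xi)^\top Y$. Define
\[
b\coloneqq\E\langle G-G_\star,U\rangle=\beta\,\E\langle\nabla f(X),U\rangle+\sigma^{-2}\,\E\|U\|_F^2 .
\]
By convexity and Jensen's inequality, the second claim follows once we show $b\le7m$. Since $\|G_\star\|_F\le\sqrt m/\sigma$, we have $\E\|U^\top G_\star\|_*\le\sqrt{bm}\le(b+m)/2$. Also, $\E\langle G,U\rangle=\langle g,D\rangle+\tr(I_m+S)\le L^{-3}\|D\|_*+2m$. Hence
\begin{equation}\label{eq:b}
b\le2L^{-3}\|D\|_*+5m .
\end{equation}

Let $\mathcal A$ be the average of $\nabla^2f_\beta$ over the segment from $W^\star$ to $X$, so that $G-G_\star=\mathcal AU$. By \eqref{eq:sandwich}, $\mathcal A[UO]\le\chi^2\mathcal A[U]$ for every orthogonal $O\in\R^{n\times n}$. Thus $\langle G-G_\star,UO\rangle\le\chi\mathcal A[U]$, and maximizing over $O$ gives
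\[
\|U^\top(G-G_\star)\|_*\le\chi\langle G-G_\star,U\rangle .
\]
By \eqref{eq:moment}, $\E\|\Xi^\top Y\|_*\le mL^2$. It follows that
\[
\E\|D^\top Y\|_*\le\chi b+(b+m)/2+mL^2\le2\chi b+2mL^2 .
\]

Now let $\Phi=\E[Y\Xi^\top\mathbf 1\{\|\Xi\|^2\le\Lambda\}]$. By \eqref{eq:gauss} and \eqref{eq:moment}, $\|\Phi-I_m\|\le L^{-3}+L^2e^{-n/2}\le1/2$. Therefore
\[
\|D\|_*\le2\|D^\top\Phi\|_*\le2\sqrt\Lambda\,\E\|D^\top Y\|_*\le\frac L4\,(b+mL^2).
\]
Substituting \eqref{eq:b} gives $\|D\|_*\le\frac12\|D\|_*+\frac12L^3m$, which is the first claim. Then \eqref{eq:b} gives $b\le7m$.
\end{proof}

\subsection{Preservation of Calibration}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At a calibrated state, \eqref{eq:main-loss} and \eqref{eq:main-disp} follow from Lemma~\ref{lem:disp}, and \eqref{eq:main-curv} follows from \eqref{eq:S}. The iteration count follows from $\beta_T\ge\beta_0e^{\gamma T/2}$.

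Initially, $g=\beta_0\sigma\,\E\nabla f(W_0+\sigma\Xi)$ and $S=\beta_0\sigma\,\E[\nabla f(W_0+\sigma\Xi)\Xi^\top]$. By the Cauchy--Schwarz inequality, both have operator norm at most $\beta_0\Gamma=L^{-4}$. So the initial state is calibrated. By Lemma~\ref{lem:noise} and a union bound, it remains to prove the following deterministic claim: if $(W,M,\beta)$ is calibrated and $\|\widehat R-R\|_q\le L^{-6}$, then the next state $(W_+,M_+,(1+\gamma)\beta)$ is calibrated.

\textit{The change in the residual.}
Write $\Delta=(Q,A)=-\eta\,\dir(\widehat R)$. The matrix $A$ is symmetric, and $I_m+A$ is invertible. The local function of $(W_+,M_+,\beta)$ is $X\mapsto h(Q+(I_m+A)X)$. With $\cH$ as in Lemma~\ref{lem:stable}, its residual is
\[
R'=(I_m+A)\nabla F(Q,I_m+A)-(0,I_m)=R+\cH\Delta+(0,A)+A(R+\cH\Delta).
\]
The last term has Frobenius norm at most $\eta(2L^{-3}+L\eta)\le3\eta L^{-3}$, and $\|R'\|\le1$. Increasing $\beta$ changes the residual to
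\[
R_+=R'+\gamma\Big[R'+(0,I_m)-\sigma^{-2}M_+^\top\big(W_+-W_0,\ M_+\big)\Big].
\]
By \eqref{eq:S}, $\sigma^{-2}M^\top M\preceq I_m+S$, so $\|M\|,\|M_+\|\le2\sigma$. Lemma~\ref{lem:disp} then gives $\|W_+-W_0\|_F\le4\sigma\sqrt m$. Hence $\|R_+-R'\|_F\le15\gamma\sqrt m=15\eta L^{-2}$. This estimate is the source of the factor $\sqrt m$ in the theorem.

Altogether, $V\coloneqq R_+-R$ differs from $\cH\Delta+(0,A)$ by at most $\eta/(4L)$ in Frobenius norm. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:V}
\|V\|_F\le2L\eta=2L^{-6},
\qquad\text{and}\qquad
\langle\dir(\widehat R),V\rangle\le-\frac{3\eta}{4L}\quad\text{if }\widehat R\ne0 .
\end{equation}

\textit{The change in the Schatten norm.}
If $\|R\|_q\le L^{-3}/2$, then $\|R_+\|_q\le\|R\|_q+\|V\|_F\le L^{-3}$, and we are done. Otherwise $\widehat R\neq0$ and $\|R\|\ge L^{-3}/(2e)$. Let $s=2q-2\ge q$, so that $\|\pow(R)\|_F=\|R\|_s^{q-1}$. For any pair $E$ with $\|E\|_q\le2L^{-6}$, expanding the product and applying H\"older's inequality gives
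\[
\|\pow(R+E)-\pow(R)\|_F\le\big(\|R\|_s+\|E\|_s\big)^{q-1}-\|R\|_s^{q-1}\le8eqL^{-3}\,\|\pow(R)\|_F .
\]
Hence $\|\dir(R+E)-\dir(R)\|_F\le16eqL^{-3}$. We apply this to $E=\widehat R-R$ and to $E=\tau V$ for $\tau\in[0,1]$. With \eqref{eq:V}, we get
\[
\langle\dir(R+\tau V),V\rangle\le-\frac{3\eta}{4L}+32eqL^{-3}\cdot2L\eta<0 .
\]
Since $\frac{\mathrm d}{\mathrm d\tau}\|R+\tau V\|_q^q=q\langle\pow(R+\tau V),V\rangle$, we conclude that $\|R_+\|_q\le\|R\|_q\le L^{-3}$.
\end{proof}

\subsection{Consequences}

Bound \eqref{eq:main-disp} says that a polylogarithmic multiple of $\Sigma_t$ dominates $\Sigma_{W_t}$ in most directions, when $\chi$ and $a$ are bounded. At the points where gradients are evaluated, the perturbation supplies the reverse inequality. There, $\Sigma_t$ is a two-sided estimate of the displacement second moment.

\begin{corollary}[Estimating the displacement second moment]\label{cor:sigma}
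In the setting of Theorem~\ref{thm:upper}, let $m\le n$, and let $\delta=k/m$ for an integer $2\le k<m$. Fix a calibrated state, and set $X=W_t+M_t\Xi$ and $\Sigma_X=(X-W^\star)(X-W^\star)^\top$. Then the expected fraction of eigenvalues of $\Sigma_t^{-1}\Sigma_X$ outside $[\delta^2,\,4L^6/\delta^2]$ is at most $4\delta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sigma}]
These eigenvalues are the squared singular values of $D+\Xi$, where $D=M_t^{-1}(W_t-W^\star)$. Since $\E\|D+\Xi\|_*\le2L^3m$, at most $\delta m$ singular values exceed $2L^3/\delta$ in expectation.

Now delete $k$ rows. The sum of the inverse squared singular values of the remaining matrix equals $\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other remaining rows. Given those rows, $nd_i^2$ is noncentral chi-squared with $n-m+k+1$ degrees of freedom. So $\E d_i^{-2}\le n/(n-m+k-1)\le2/\delta$, and at most $2\delta m$ singular values are below $\delta$ in expectation. By interlacing, restoring the deleted rows adds at most $\delta m$ more.
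\end{proof}

Damping extends the result to nonconvex losses through the proximal point method. It absorbs negative curvature and any other bounded departure from Kronecker structure.

\begin{corollary}[Nonconvex losses]\label{cor:nonconvex}
Suppose that $f+\frac\lambda2\|\cdot\|_F^2\in\cF_\chi$ for some $\lambda>0$, that $n\ge L$, and that $f(X_0)-\inf f\le\Delta_f$. Let $X_{k+1}$ be the output of Algorithm~\ref{alg:main} on $\phi_k=f+\lambda\|\cdot-X_k\|_F^2$, started at $X_k$ with $\sigma^2=2\Delta_f/(\lambda m)$, a valid $\Gamma$, and accuracy $\varepsilon^2/(16\lambda)$. Unless one of these calls fails, some $X_k$ with $k\le16\lambda\Delta_f/\varepsilon^2$ is within distance $\varepsilon/(2\lambda)$ of a point where $\|\nabla f\|_F\le\varepsilon$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
The function $\phi_k$ is in $\cF_\chi$ and is $\lambda$-strongly convex. Its minimizer $X_k^\star$ satisfies $\nabla f(X_k^\star)=2\lambda(X_k-X_k^\star)$ and $\phi_k(X_k^\star)\le f(X_k)-\frac\lambda2\|X_k-X_k^\star\|_F^2$. So $\sigma$ is valid whenever $f(X_k)\le f(X_0)$. As long as $\|X_k-X_k^\star\|_F>\varepsilon/(2\lambda)$, each call decreases $f$ by more than $\varepsilon^2/(16\lambda)$.
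\end{proof}

\section{Lower Bound for Second-Order Methods}
\label{sec:lower}

This section shows that the factor $\sqrt m$ belongs to the problem. It cannot be removed by exact curvature, parallel queries, or unlimited computation.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\chi\ge4$, $m\ge2$, $n\ge1$, $P\ge1$, and
\[
1\le T\le c\,\frac{m^{1/2-3/(2\sqrt\chi)}}{\sqrt{\log(mP)}} .
\]
Consider a randomized algorithm that, in each of $T$ rounds, receives the value, gradient, and Hessian at $P$ points of its choice in $\R^{m\times n}$, and then outputs $\widehat W$. There is an $f\in\cF_\chi$ with a minimizer $W^\star$ such that, with probability at least $9/10$,
\[
f(\widehat W)-f(W^\star)\ge\tfrac12\big(f(0)-f(W^\star)\big)\ge\tfrac13 .
\]
For this $f$ and $W_0=0$, the scales $\sigma$ and $\Gamma$ of Theorem~\ref{thm:upper} can be taken polynomial in $m$.
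\end{theorem}

For $m\le n\le\mathrm{poly}(m)$ and $\chi=\log^2m$, Theorem~\ref{thm:lower} requires order $\sqrt{m/\log m}$ rounds of polynomially many Hessians. Theorem~\ref{thm:upper} solves the same instances with $\sqrt m\,\mathrm{polylog}(m)$ gradients in total.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $p=\sqrt\chi\ge2$, $\ell=T+1$, and $\rho^2=m/(C_1\log(mP))$ for a large absolute constant $C_1$. If $c$ is small enough, then
\begin{equation}\label{eq:ell}
11\,\ell\,m^{3/(2p)}\le\rho\le\sqrt m .
\end{equation}

\textit{Two radial functions.}
Fix a smooth $\vartheta:\R\to\R$ that vanishes on $(-\infty,0]$ and satisfies $0\le\vartheta'\le1$ and $\vartheta(y)\ge y-1$. Let
\[
k_\psi(s)=e^{-(1-1/p)\vartheta(\log s)},\qquad k_\omega(s)=m^{-1}e^{(p-1)\vartheta(\log(s/2))},
\]
and define $\psi,\omega:\R^n\to\R$ by $\psi(\boldsymbol x)=\int_0^{\|\boldsymbol x\|}sk_\psi(s)\,\mathrm ds$ and $\omega(\boldsymbol x)=\int_0^{\|\boldsymbol x\|}sk_\omega(s)\,\mathrm ds$. In either case the gradient is $k(\|\boldsymbol x\|)\boldsymbol x$, and the Hessian has eigenvalues among $k$ and $k+sk'$, which lie in $[k/p,\,pk]$. We have $\psi(\boldsymbol x)=\|\boldsymbol x\|^2/2$ for $\|\boldsymbol x\|\le1$ and $\omega(\boldsymbol x)=\|\boldsymbol x\|^2/(2m)$ for $\|\boldsymbol x\|\le2$. The bound $\vartheta(y)\ge y-1$ gives
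\begin{equation}\label{eq:growth}
\psi(\boldsymbol x)\le e\|\boldsymbol x\|^{1+1/p},\qquad \omega(\boldsymbol x)\ge m^{-1}\big(\|\boldsymbol x\|/11\big)^{p+1} .
\end{equation}

\textit{The hard function.}
Let $\boldsymbol v_1,\dots,\boldsymbol v_\ell$ be a uniformly random orthonormal family in $\R^m$. Write $\boldsymbol x_j=W^\top\boldsymbol v_j$ and $\boldsymbol y_j=\boldsymbol x_j-\boldsymbol x_{j+1}$. For $1\le t\le\ell$, define
\[
\Psi_t(W)=\Big(\frac12+\frac2m\Big)\|W\|_F^2+\sum_{j\le t}\Big[\psi(\boldsymbol x_j)-\frac{\|\boldsymbol x_j\|^2}2\Big]+\sum_{j<t}\Big[\omega(\boldsymbol y_j)-\frac{\|\boldsymbol y_j\|^2}{2m}\Big].
\]
This function depends only on $\boldsymbol v_1,\dots,\boldsymbol v_t$. Let $\Pi_t$ project onto their orthogonal complement, with $\Pi_0=I_m$. Since $\sum_j\|\boldsymbol y_j\|^2\le4\|W\|_F^2$, there is a matrix $H^\circ\succeq0$ such that
\begin{equation}\label{eq:Psi}
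\Psi_t(W)=\tfrac12\|\Pi_tW\|_F^2+\sum_{j\le t}\psi(\boldsymbol x_j)+\sum_{j<t}\omega(\boldsymbol y_j)+\tfrac12\tr(W^\top H^\circ W).
\end{equation}
So $\Psi_t$ is smooth, even, convex, and coercive. Summing over the terms of \eqref{eq:Psi}, we find for each $W$ a matrix $H_W\succ0$ with
\[
\nabla\Psi_t(W)=H_WW,\qquad p^{-1}\langle H_WQ,Q\rangle\le\nabla^2\Psi_t(W)[Q]\le p\,\langle H_WQ,Q\rangle .
\]
Let $\cN_t$ be the norm whose unit ball is $\{\Psi_t\le\rho^2\}$, and set
\[
f_t(W)=\tfrac13\cN_t(W)^3-\boldsymbol v_1^\top W\boldsymbol e_1 .
\]
The hard function is $f=f_\ell$. We write $\Psi=\Psi_\ell$ and $\cN=\cN_\ell$.

\textit{Membership in $\cF_\chi$.}
Suppose that $\cN(W)=1$. Let $\kappa=\langle H_WW,W\rangle$, and use the inner product $(Q,Q')_W=\langle H_WQ,Q'\rangle/\kappa$, in which $W$ is a unit vector. Differentiating the identity $\Psi(W/\cN(W))=\rho^2$ gives
\[
\langle\nabla\cN(W),Q\rangle=(W,Q)_W,\qquad \nabla^2\cN(W)[Q]=\kappa^{-1}\nabla^2\Psi(W)[Q_\perp],
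\]
where $Q_\perp=Q-(W,Q)_WW$. Hence
\[
\nabla^2f(W)[Q]=2(W,Q)_W^2+\kappa^{-1}\nabla^2\Psi(W)[Q_\perp]\ \in\ \big[p^{-1}(Q,Q)_W,\ p\,(Q,Q)_W\big].
\]
The Hessian is positively homogeneous of degree one, so it extends continuously by zero at the origin. Thus $f\in\cF_{p^2}=\cF_\chi$.

\textit{Each round reveals one direction.}
Call $W$ \textit{$t$-typical} if $\|\boldsymbol x_j\|\le\|\Pi_{t-1}W\|_F/(4\rho)$ for all $j\ge t$. This property is invariant under scaling. Suppose that $W$ is $t$-typical and $\cN_t(W)=1$. By \eqref{eq:Psi}, $\|\Pi_{t-1}W\|_F^2\le2\rho^2+\|\boldsymbol x_t\|^2$. Since $\rho\ge1$, it follows that $\|\Pi_{t-1}W\|_F\le2\rho$, and so
\begin{equation}\label{eq:small}
\|\boldsymbol x_j\|\le1/2\qquad\text{for all }j\ge t .
\end{equation}
Then $\Psi=\Psi_t$ near $W$, and hence $\cN=\cN_t$ near $W$. By homogeneity, $f$ and $f_t$ have the same value, gradient, and Hessian at every $t$-typical point, including the origin.

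Consider a simulated run in which round $t$ is answered using $f_t$, and regard the output as a query in round $\ell$. Condition on the randomness of the algorithm and on $\boldsymbol v_1,\dots,\boldsymbol v_{t-1}$. The queries of round $t$ are then fixed, and each $\boldsymbol v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $m/2$. For a fixed query with $\Pi_{t-1}W\ne0$, the ratio $\zeta=\|\boldsymbol x_j\|^2/\|\Pi_{t-1}W\|_F^2$ is a convex combination of squared coordinates of $\boldsymbol v_j$ in an orthonormal basis. Jensen's inequality gives $\E e^{m\zeta/C}\le2$, so
\[
\mathbb P\big(\zeta>1/(16\rho^2)\big)\le2\,(mP)^{-C_1/(16C)} .
\]
There are at most $\ell^2P\le mP$ such events. For large $C_1$, with probability at least $9/10$, all queries of every round $t$ are $t$-typical. On this event, induction on $t$ shows that the simulated run is the true run on $f$. In particular, $\widehat W$ is $\ell$-typical.

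\textit{Typical points are suboptimal.}
Let $\alpha^\star=\max\{\boldsymbol v_1^\top W\boldsymbol e_1:\cN(W)\le1\}$. Minimizing along rays gives $f(W^\star)=-\frac23(\alpha^\star)^{3/2}$. Put $\alpha=\rho^2/(5\ell m^{1/p})\le m$. At $W=\alpha\sum_j\boldsymbol v_j\boldsymbol e_1^\top$, all $\boldsymbol y_j$ vanish, and \eqref{eq:growth} gives
\[
\Psi(W)\le2\ell\alpha^2/m+e\ell\alpha^{1+1/p}\le\rho^2 .
\]
So $\alpha^\star\ge\alpha$. On the other hand, let $W$ be $\ell$-typical with $\cN(W)=1$. Then $\omega(\boldsymbol y_j)\le\rho^2\le m$, so \eqref{eq:growth} gives $\|\boldsymbol y_j\|\le11m^{2/p}$. With \eqref{eq:small} and \eqref{eq:ell},
\[
\boldsymbol v_1^\top W\boldsymbol e_1\le\|\boldsymbol x_\ell\|+\sum_{j<\ell}\|\boldsymbol y_j\|\le11\,\ell\,m^{2/p}\le\alpha/2 .
\]
Every $\ell$-typical point therefore has $f\ge-\frac23(\alpha^\star/2)^{3/2}\ge\frac12f(W^\star)$. As $f(0)=0$, this is the claimed suboptimality. Averaging over the $\boldsymbol v_j$ gives one fixed $f$ for which it holds with probability at least $9/10$.

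\textit{The scales.}
On the Frobenius unit ball, $\Psi=(\frac12+\frac2m)\|W\|_F^2\le\rho^2$. Also $\psi(\boldsymbol x)\ge\|\boldsymbol x\|-1$, so \eqref{eq:Psi} shows that $\Psi(W)\le m$ implies $\|W\|_F\le4m$. Thus $\|W\|_F/(4m)\le\cN(W)\le\|W\|_F$ and $1\le\alpha^\star\le4m$. It follows that $f(0)-f(W^\star)\ge2/3$, $\|W^\star\|_F\le(4m)^{3/2}$, and $\|\nabla f(W)\|_F\le\|W\|_F^2+1$. These bounds give the remaining assertions.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that the local validity of the triplet model, with no other regularity, is enough for global linear convergence at a cost of about $\sqrt m$ gradients per digit of accuracy. Exact second-order information cannot improve this exponent. The method replaces the isotropy assumption of Newton--Muon by a condition that can be tested without bias and that provably controls the displacement. Several questions remain.

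First, the dependence on $\chi$, on the aspect ratio $a$, and on $\log m$ is a polynomial of high degree. We made no attempt to reduce it, and the stated bound is not informative at the widths used today. Whether a version with practical parameters helps in training is an empirical question that we have not studied.

Second, the bounds match up to polylogarithmic factors for $\chi=\log^2m$, and their exponents match as the constant $\chi$ tends to infinity. For a fixed $\chi$, the optimal exponent lies between $1/2-3/(2\sqrt\chi)$ and $1/2$. We expect it to tend to zero as $\chi\to1$. The lower bound also concerns a single halving of the excess loss, so it does not show that the factor $\log(1/\varepsilon)$ is necessary.

Third, our step is an odd power of the residual, and Theorem~\ref{thm:upper} is not a guarantee for Newton--Muon itself. We do not know whether a method that moves only along matrix signs can attain the same rate.

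Fourth, we use exact gradients for one layer with a fixed input second moment. Mini-batch noise, and the drift of $K$ when earlier layers are trained, are natural next steps.

\appendix

\section{Softmax Cross-Entropy}
\label{app:softmax}

Let $\boldsymbol z\sim N(0,I_n)$, and let the label $y\in\{1,\dots,m\}$ have any conditional distribution given $\boldsymbol z$. For a fixed bias vector $\boldsymbol c$, set $\pi=\mathrm{softmax}(W\boldsymbol z+\boldsymbol c)$ and $f(W)=-\E\log\pi_y$. The output curvature depends on the sample and can change exponentially with the weights. Nevertheless, the constant in Assumption~\ref{assump:local} is polynomial in the row norms and does not depend on the class frequencies.

\begin{proposition}\label{prop:softmax}
Suppose that the rows of a minimizer $W^\star$ have norm at most $\rho$, where $\rho\ge1$, and let $0<\varepsilon\le1$. Writing $\boldsymbol w_i$ for the rows of $W$, set
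\[
p=2+\log_2(m^2\rho^2/\varepsilon),\qquad\lambda=\varepsilon\,2^{-p}m^{-2},\qquad\Omega(W)=\sum_{i=1}^m\big(1+\|\boldsymbol w_i\|^2/\rho^2\big)^{p/2} .
\]
Then $f+\lambda\Omega^2\in\cF_\chi$ with $\chi\le C(\rho^4+p)$, and every $\varepsilon$-minimizer of $f+\lambda\Omega^2$ is a $2\varepsilon$-minimizer of $f$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:softmax}]
The last claim follows from $\lambda\Omega(W^\star)^2\le\varepsilon$. We have $\nabla\Omega=H^\circ W$ for a diagonal matrix $H^\circ\succeq\rho^{-2}I_m$, and $\nabla^2\Omega[Q]$ lies between $1$ and $p-1$ times $\langle H^\circ Q,Q\rangle$. By the Cauchy--Schwarz inequality, $\langle\nabla\Omega,Q\rangle^2\le p\,\Omega\,\langle H^\circ Q,Q\rangle$. Hence $\lambda\Omega^2$ satisfies Assumption~\ref{assump:local} with matrix $2\lambda\Omega H^\circ$ and constant $2p$.

If some row of $W$ has norm above $4\rho$, then $\Omega\ge4^p$ and $2\lambda\Omega H^\circ\succeq I_m$. Since $0\le\nabla^2f[Q]\le\|Q\|_F^2$, the sum satisfies the assumption at $W$ with constant $2p+1$.

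Otherwise all rows have norm at most $r=4\rho$. With $\boldsymbol q_i$ denoting the rows of $Q$,
\[
\nabla^2f(W)[Q]=\sum_{i<j}\E\Big[\pi_i\pi_j\big((\boldsymbol q_i-\boldsymbol q_j)^\top\boldsymbol z\big)^2\Big].
\]
Tilt the law of $\boldsymbol z$ by $\pi_i\pi_j$. The tilted density $e^{-V}$ satisfies $I_n\preceq\nabla^2V\preceq(1+2r^2)I_n$ and $\|\nabla V(\boldsymbol z)-\boldsymbol z\|\le4r$. Since $\nabla V$ has mean zero under this law, the mean of $\boldsymbol z$ has norm at most $4r$. The covariance is at least $(\E\nabla^2V)^{-1}$ by the Cram\'er--Rao inequality, and at most $\E(\nabla^2V)^{-1}$ by the inequality of \citet{brascamp1976extensions}. So the tilted second moment lies between $(1+2r^2)^{-1}I_n$ and $(1+16r^2)I_n$. Thus $f$ satisfies the assumption at $W$ with constant $(1+2r^2)(1+16r^2)$ and matrix
\[
(1+2r^2)^{-1}\sum_{i<j}\E[\pi_i\pi_j]\,(\boldsymbol e_i-\boldsymbol e_j)(\boldsymbol e_i-\boldsymbol e_j)^\top .
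\]
Adding the penalty completes the proof.
\end{proof}

\end{document}
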